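\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Renormalized Pruning of Every Layer:\\ A Sharp $1/\text{Depth}$ Error Rate and a Sparsity Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renormalized pruning deletes neurons and rescales the survivors. Rawson showed that its error is small, whichever neurons are deleted, when the pruned layer is concentrated. We study how far this guarantee extends when a fraction $q$ of every layer of a ReLU network may be deleted. For each $q>0$ we prove that depth $L$ leaves error $\Omega(1/L)$, regardless of widths and weights, unless the continuous target is a clipped affine function. For $q$ below an absolute constant, we construct networks with error $O(1/L)$ for every H\"older target. For $q$ above another absolute constant, we prove that a quadratic in two variables cannot be approximated at any depth.
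\end{abstract}

\section{Introduction}
Renormalized pruning removes $M$ of the $N$ terms of $\sum_i a_i\phi_i$ and multiplies the rest by $N/(N-M)$. Rawson \cite{rawson} bounds the error by $M$ times a quantity that vanishes as the $a_i$ and the $\phi_i$ concentrate. The bound holds for \emph{every} set of at most $M$ terms, and its proof works in any norm. If only the last hidden layer is pruned, concentration is easy to arrange: compute the answer earlier and copy it $N$ times. We ask which functions admit such a guarantee when all layers are pruned.

For random masks, universal approximation is known \cite{foong,manita}, with Sobolev rates at constant depth \cite{yao}. Worst-case deletions have been studied through replication \cite{phatak} and through bounds in terms of the weights of a given network \cite{elmhamdi}. Discrete circuits with adversarial faults are treated in \cite{gal,anshu}. We know of no earlier result on the best real-valued accuracy, over all widths and weights, when a fixed fraction of each layer may be deleted. Section 2 gives the model and three theorems, Section 3 applies them to one target, and Section 4 lists what remains open.

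\section{Model and Theoretic Results}
Let $\sigma(t)=\max(t,0)$. A network $\Phi$ of depth $L$ has hidden layers of widths $N_1,\dots,N_L$ and one affine output. A \emph{$q$-mask} $S$ keeps a set $S_\ell$ of at least $(1-q)N_\ell$ neurons in each hidden layer, where $0<q<1$. The renormalized network computes
$$z^1=W^1x+b^1,\qquad z_j^{\ell+1}=b_j^{\ell+1}+\frac{N_\ell}{|S_\ell|}\sum_{i\in S_\ell}W_{ji}^{\ell+1}\sigma(z_i^\ell),\qquad \widehat\Phi_S(x)=z^{L+1}.$$
We require $N_\ell\ge1/q$, so that every layer can lose a neuron. The target $f$ is continuous on $[0,1]^d$, scaled to have minimum $0$ and maximum $1$. Define
$$\operatorname{err}_q(\Phi,f)=\max_{q\text{-masks }S}\|\widehat\Phi_S-f\|_\infty,\qquad E_q(f,L)=\inf_{1\le\operatorname{depth}(\Phi)\le L}\operatorname{err}_q(\Phi,f).$$
There is no upper limit on widths or weights.

This worst case also describes magnitude pruning up to reparametrization. Multiplying a neuron's incoming weights and bias by $t>0$, and its outgoing weights by $1/t$, changes no $\widehat\Phi_S$. If all outgoing weight vectors are nonzero, we can work backward through the layers and make any mask the one that removes the smallest of them.

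Some targets cost nothing. Call $f$ \emph{clipped affine} if $f=1-\sigma(1-\sigma(A))$ with $A$ affine. Two layers of identical neurons then give error $0$. For general $f$, let $\rho(f)$ be the supremum of all $\rho\ge0$ for which there are points $x$, $x'$ and $x''=\lambda x+(1-\lambda)x'$, $0\le\lambda\le1$, with values in $[\rho,1-\rho]$ and
$$|f(x'')-\lambda f(x)-(1-\lambda)f(x')|\ge\rho.$$

Our first theorem is a converse to Rawson's. Very small error forces every layer, even the first, to concentrate around the target.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for $q\le1/2$. Let $\Phi$ have depth $L$ and $\operatorname{err}_q(\Phi,f)\le\epsilon$, where $0<\epsilon\le cq^2\min\{q^4,1/L\}$. Put $\eta=C\epsilon/q^2$. Then there are numbers $s_j^\ell$ and $r_j^\ell\ne0$ such that, for every $q$-mask, every hidden layer $\ell$ and every $x$ with $L\eta\le f(x)\le1-L\eta$,
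$$z_j^\ell>0\quad\text{and}\quad\left|\frac{z_j^\ell-s_j^\ell}{r_j^\ell}-f(x)\right|\le\eta$$
for all but a fraction $q^2/1000$ of the neurons $j$. Consequently,
$$E_q(f,L)\ge cq^2\min\{q^4,\rho(f)/L\}.$$
Moreover, $\rho(f)>0$ unless $f$ is clipped affine.
\end{theorem}

See Appendix \ref{app:lower} for the proof. Since $E_q\ge E_{1/2}$ for $q>1/2$, the $\Omega(1/L)$ bound holds at every sparsity.

The proof passes concentration backward and gives up a thin band of output values at each layer. The next theorem shows that this loss is real. Let $\omega_f$ be the modulus of continuity of $f$ for the $\ell_\infty$ distance.

\begin{theorem}\label{thm:upper}
There are absolute constants $q_0,c,C>0$ such that, for all $q\le q_0$ and all $d$, $f$ and $L$,
$$E_q(f,L)\le \frac CL+\omega_f\big(2^{-\lfloor cL/d^2\rfloor}\big).$$
Hence $E_q(f,L)=\Theta(1/L)$ for each fixed $q\le q_0$ and each H\"older $f$ that is not clipped affine.
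\end{theorem}

See Appendix \ref{app:upper} for the proof. Its first half combines known ideas: Kolmogorov's shifted grids \cite{kolmogorov}, von Neumann's restoration by voting \cite{vonneumann}, and self-correction of linear functions \cite{blr}. Computing on encoded data goes back at least to \cite{gal,spielman}. These tools leave a constant fraction of wrong neurons, which a linear output cannot outvote. The new part removes this error floor. It stores the answer in the \emph{ratios} between huge activations, and converts it to an ordinary average, one output value per pair of layers.

At high sparsity no such construction exists.

\begin{theorem}\label{thm:barrier}
There is an absolute constant $q_1<1$ with the following property. For $d\ge2$, every network has a $q_1$-mask $S$ such that $\widehat\Phi_S$ is constant on a segment of length $1/2$ in $[0,1]^d$. Hence $\inf_L E_q(f,L)>0$ for $q\ge q_1$, unless $f$ is constant on such a segment.
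\end{theorem}

See Appendix \ref{app:barrier} for the proof. The conclusion resembles the level-set obstructions for narrow networks \cite{hanin,johnson}, but here the width is arbitrary.

\section{Worked Example}
Take $f(x)=(x_1^2+x_2^2)/2$ on the unit square. The points $(t,t)$ with $t=1/4,1/2,3/4$ give $\rho(f)\ge1/16$. On every segment of length $1/2$, the function varies by at least $1/32$. This gives the following errors.

\begin{center}
\begin{tabular}{ll}
\toprule
Masks & Infimal error at depth $L$\\
\midrule
No pruning & $0$\\
All $q$-masks, not renormalized & at least $q/10$\\
All $q$-masks, renormalized, any fixed $q$ & $\Omega(1/L)$\\
All $q$-masks, renormalized, fixed $q\le q_0$ & $\Theta(1/L)$\\
All $q$-masks, renormalized, $q\ge q_1$ & at least $1/64$\\
\bottomrule
\end{tabular}
\end{center}

The first row is classical universal approximation. For the second, suppose the error is $\epsilon$ and let $b$ be the output bias. Averaging over all deletions of $\lfloor qN_L\rfloor\ge qN_L/2$ neurons from the last hidden layer gives $(q/2)\|\Phi-b\|_\infty\le2\epsilon$. Since $\|\Phi-b\|_\infty\ge1/2-\epsilon$, we get $\epsilon\ge q/10$. So renormalization is necessary for the convergence in Theorem \ref{thm:upper}.

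\section{Conclusion}
At low sparsity, the mask-independent guarantee of renormalized pruning extends to all layers and all continuous targets. For H\"older targets that are not clipped affine, accuracy $\epsilon$ costs depth $\Theta(1/\epsilon)$, and width cannot replace it. At high sparsity universal approximation fails.

Our $q_0$ is very small and our $q_1$ is very close to $1$. Between them, and for $d=1$ with $q>q_0$, we have only the $\Omega(1/L)$ bound. We have not optimized its dependence on $q$. The construction uses enormous widths and weights, so it shows sharpness and is not a practical design. The lower bounds concern the worst mask and do not rule out a good one.

\appendix
\section{Appendix}
We use the Paley--Zygmund inequality in the form
$$\Pr\big(Y^2\ge\tfrac14\E Y^2\big)\ge\tfrac9{16}(\E Y^2)^2/\E Y^4.$$
If $Y$ is an affine function of independent Bernoulli variables with means in $[1/4,3/4]$, then
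\begin{equation}\label{eq:moment}
\E Y^4\le8(\E Y^2)^2.
\end{equation}
Indeed, each such variable has kurtosis at most $3$, so $Z=Y-\E Y$ satisfies $\E Z^4\le3(\E Z^2)^2$. Thus $\|Y\|_4\le|\E Y|+3^{1/4}\|Z\|_2\le(1+\sqrt3)^{1/2}\|Y\|_2$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Set
$$\delta=q^2/1000,\qquad\eta=2000\epsilon/\delta,\qquad\delta'=90\delta/q,\qquad\eta'=24\eta/q.$$
Then $4\delta'+3\delta\le q$. Since $\eta\log_2(2/\eta)=O(\eta^{3/4})$, a small enough $c$ ensures
\begin{equation}\label{eq:small}
L\eta\le\tfrac13,\qquad \eta'\le\tfrac1{64},\qquad 27\eta'+256\epsilon/\eta+512\eta'\log_2(2/\eta)\le\delta/3.
\end{equation}

A \emph{run} is an input $x$ together with a $q$-mask, and its \emph{label} is $f(x)$. Every label in $[0,1]$ occurs. Let $I_\ell=[(L+1-\ell)\eta,\,1-(L+1-\ell)\eta]$. Call layer $\ell$ \emph{aligned} if there are $s_j$ and $r_j\ne0$ such that, in each run with label $y\in I_\ell$, all but a fraction $\delta$ of its neurons satisfy
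$$|z_j^\ell-s_j-r_jy|\le\eta|r_j|,\qquad\text{and also } z_j^\ell>0\text{ if }\ell\le L.$$
The output layer $L+1$ is aligned with $s=0$ and $r=1$. We assume that all layers after $\ell$ are aligned and prove that layer $\ell$ is aligned.

Write $N=N_\ell$ and $M=\lfloor qN\rfloor\ge qN/2$. A set $S$ of neurons in this layer is \emph{admissible} if it omits at most $M$ of them. Using the constants of layer $\ell+1$, put $w_{ji}=NW_{ji}^{\ell+1}/r_j$ and $\beta_j=(b_j^{\ell+1}-s_j)/r_j$.

\paragraph{Step 1: from masks to real coefficients.}
Let $h=\sigma(z^\ell)$ come from a run with label $y\in I_{\ell+1}$, and let $\gamma\in[-1,1]^N$. We claim that, for all but a fraction $\delta'$ of the $j$,
\begin{equation}\label{eq:sample}
\Big|\frac1N\sum_i\gamma_i(w_{ji}h_i+\beta_j-y)\Big|\le\eta'.
\end{equation}
Let $Y_j(S)=\frac1N\sum_{i\in S}(w_{ji}h_i+\beta_j-y)$. Changing $S_\ell$ does not change $h$. So, by alignment, each admissible $S$ has $|Y_j(S)|\le\eta$ for all but a fraction $\delta$ of the $j$.

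Fix a block $A$ of at most $M$ neurons. Keep all neurons outside $A$, and keep each $i\in A$ independently with probability $1/2+\gamma_i/4$. If $|\E Y_j|>2\eta$, then \eqref{eq:moment} and Paley--Zygmund give $\Pr(|Y_j|>\eta)>1/15$. This can hold for at most a fraction $15\delta$ of the $j$. Repeat with probabilities $1/2-\gamma_i/4$ and subtract. Outside a fraction $30\delta$ of the $j$, the block contributes at most $8\eta$ to \eqref{eq:sample}. The layer splits into at most $3/q$ blocks, which proves the claim.

\paragraph{Step 2: carrying a ratio to the output.}
Take three runs with labels $1/3$, $2/3$ and $y\in I_{\ell+1}$, and with activations $h^0,h^1,h$ in layer $\ell$. Let $v=h^1-h^0$. Suppose $h_i-h_i^0=\tau_iv_i$ on an admissible set $S$, where the $\tau_i$ lie in an interval of radius $\kappa>0$ and have mean $\bar\tau$ over $S$. We claim
\begin{equation}\label{eq:transport}
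|\bar\tau-(3y-1)|\le16\epsilon+64\eta'\kappa.
\end{equation}
Use $S_\ell=S$ in all three runs, and put
$$V_j=\frac1N\sum_{i\in S}w_{ji}v_i,\qquad U_j=\frac1N\sum_{i\in S}w_{ji}(\tau_i-\bar\tau)v_i.$$
Apply \eqref{eq:sample} to $h^1$ and $h^0$ and subtract. Do this once with $\gamma=\mathbf 1_S$ and once with $\gamma=\mathbf 1_S(\tau-\bar\tau)/(2\kappa)$, which has sum zero. Outside a fraction $4\delta'$ of the $j$,
$$V_j\ge\frac{|S|}{3N}-2\eta'\ge\frac18,\qquad |U_j|\le4\eta'\kappa.$$
For these $j$, the three preactivations in layer $\ell+1$ satisfy the same kind of relation, with ratio $\tau_j'=\bar\tau+U_j/V_j$. Thus $|\tau_j'-\bar\tau|\le32\eta'\kappa\le\kappa/2$.

If layer $\ell+1$ is hidden, also discard the neurons that are not positive in all three runs. In total we discard a fraction at most $4\delta'+3\delta\le q$. So we can repeat the argument in that layer with half the radius. The output ratio $\tau^{\rm out}$ therefore satisfies $|\tau^{\rm out}-\bar\tau|\le64\eta'\kappa$. Each of the three outputs is within $\epsilon$ of its label, so
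$$|\tau^{\rm out}-(3y-1)|\le\frac{\epsilon(1+|3y-1|+|2-3y|)}{1/3-2\epsilon}\le16\epsilon.$$
This proves \eqref{eq:transport}.

\paragraph{Step 3: rough concentration.}
From now on, $h^0$ and $h^1$ come from two fixed unpruned runs, and $h$ comes from any run with label $y\in I_{\ell+1}$. Let $\tau_i=(h_i-h_i^0)/v_i$ and $e_i=\tau_i-(3y-1)$, with $|e_i|=\infty$ if $v_i=0$. Let $\nu(\kappa)$ be the fraction of $i$ with $|e_i|>\kappa$. Define
$$(\gamma_i,\gamma_i^0,\gamma_i^1)=
\begin{cases}
(0,0,0),&|e_i|\le1,\\
(-1,\,1-\tau_i,\,\tau_i)/(3e_i),&1<|e_i|<\infty,\\
(0,-1/3,1/3),&v_i=0.
\end{cases}$$
All entries lie in $[-1,1]$. Each triple is orthogonal to $(1,1,1)$ and to $(h_i,h_i^0,h_i^1)$. Each nonzero triple has inner product $1/9$ with $(y,1/3,2/3)$. Since $3\delta'<1$, some $j$ satisfies \eqref{eq:sample} for all three runs with these coefficients. When we add the three sums, the terms with $w_{ji}$ and $\beta_j$ cancel. This leaves $\nu(1)\le27\eta'$.

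\paragraph{Step 4: recovering accuracy $\eta$.}
Suppose $\eta\le\kappa\le1$ and $\nu(\kappa)\le\delta/3$. Then $S=\{i:|e_i|\le\kappa\}$ is admissible. Let $A$ be a subset of $A^+=\{i:\kappa/2<e_i\le\kappa\}$ such that $S\setminus A$ is admissible. By \eqref{eq:transport}, the sums of $e_i$ over $S$ and over $S\setminus A$ are each at most $N(16\epsilon+64\eta'\kappa)$ in absolute value. Hence
$$|A|/N\le64\epsilon/\kappa+256\eta'<q/4.$$
Admissibility allows $|A|$ to be as large as the integer $M-\nu(\kappa)N\ge qN/4$. So the displayed bound must hold for $A^+$ itself. The same argument applies to negative $e_i$, giving
$$\nu(\kappa/2)\le\nu(\kappa)+128\epsilon/\kappa+512\eta'.$$
Apply this for $\kappa=1,1/2,1/4,\dots$ while $\kappa\ge\eta$. By Step 3 and \eqref{eq:small}, every partial sum stays at most $\delta/3$. Thus $\nu(\eta)\le\delta/3$.

\paragraph{Step 5: positivity.}
Set $r_i=3v_i$ and $s_i=h_i^0-v_i$. Neurons with $v_i=0$ are always counted as exceptions and may be given any constants. We have $h_i-s_i-r_iy=v_ie_i$. So in each run with label $y\in I_{\ell+1}$,
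$$|h_i-s_i-r_iy|\le\eta|r_i|/3$$
outside a fraction $\delta/3$ of the $i$. Apply this to two runs whose labels are the endpoints of $I_{\ell+1}$. Activations are nonnegative, so outside a fraction $2\delta/3$ we have $s_i+r_iy\ge-\eta|r_i|/3$ at both endpoints. For these $i$, it follows that $s_i+r_iy\ge2\eta|r_i|/3$ on $I_\ell$. In any run with label in $I_\ell$, all but a fraction $\delta$ of the neurons therefore satisfy the displayed bound and $z_i^\ell=h_i>0$. This completes the induction and proves the first assertion.

\paragraph{The error bound.}
Take three points as in the definition of $\rho(f)$, for some $\rho>0$. If $L\eta<\rho/2$, their labels lie in $I_1$. Some first-layer neuron is then accurate at all three. Its preactivation is affine, so $\rho\le2\eta$, a contradiction. Thus either $L\eta\ge\rho(f)/2$ or the smallness assumption on $\epsilon$ fails. Both cases give the stated bound for small $c$.

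Finally, suppose $\rho(f)=0$. Then $f$ is affine on collinear triples in $U=\{0<f<1\}$. It equals an affine function $A$ on a ball in $U$, and hence on all of $U$, by taking lines through that ball. The set $U$ is open and closed in the convex set $\{x\in[0,1]^d:0<A<1\}$, so the two are equal. Continuity and connectedness force $f=1$ on $\{A\ge1\}$ and $f=0$ on $\{A\le0\}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
A \emph{chain of length $D$} for $g$ is a sequence of vector spaces of functions $V_0\subseteq\dots\subseteq V_D$ with $g\in V_D$. Here $V_0$ consists of the affine functions, and every member of $V_p$ must have the form
\begin{equation}\label{eq:chain}
u_1+\sigma(u_2)-\sigma(u_3),\qquad u_1,u_2,u_3\in V_{p-1}.
\end{equation}

\begin{lemma}\label{lem:chain}
For each integer $K\ge2$, some $\tilde f:[0,1]^d\to[0,1]$ with $\|f-\tilde f\|_\infty\le\omega_f(1/K)$ has a chain of length $O(d^2\log K)$.
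\end{lemma}

\begin{proof}
Suppose $u$ has been reached, and $\psi$ is continuous and piecewise linear with at most $2^k$ pieces on the range of $u$. We first show that $\psi\circ u$ is reached in $2k$ more steps. We maintain all such functions of $u$ with knots in a growing set.

In one step we can add a knot $t_i$ to each of a family of nonadjacent cells, numbered from left to right. To create slope jumps $c_i\ge0$, take $\chi(t)=(-1)^ic_i(t-t_i)$ on the $i$th cell. Interpolate linearly between these cells and extend by constants. Then $\chi$ uses only old knots and does not change sign between the cells. So $\sigma(\chi)$ has the required jumps and no other new knots. A second ReLU supplies the negative jumps, as in \eqref{eq:chain}. Two steps split every cell, and binary subdivision proves the claim.

For $s=0,\dots,d$, consider the grid $(\mathbb Z+s/(d+1))/K$, and let $\Delta=1/(2(d+1)K)$. Choose piecewise linear functions $\psi_s,\pi_s$ on $[0,1]$ with $O(K)$ pieces as follows. At distance at least $\Delta/2$ from the grid, $\psi_s$ is the cell index in $\{0,\dots,K\}$. The function $\pi_s\ge0$ equals $1$ within $\Delta/2$ of the grid and $0$ at distance at least $\Delta$. Let $J_s(x)=\sum_i(K+1)^{i-1}\psi_s(x_i)$. Let $\Psi_s$ be the piecewise linear function, with values in $[0,1]$, that interpolates one value of $f$ from each $d$-dimensional cell at that cell's index. Put
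$$\tilde f(x)=\max_s\Big(\Psi_s(J_s(x))-\sum_i\pi_s(x_i)\Big).$$
Each term is at most $\min\{1,f(x)+\omega_f(1/K)\}$. Each coordinate is at distance less than $\Delta$ from at most one grid. So some $s$ has no penalty, and its term is at least $\max\{0,f(x)-\omega_f(1/K)\}$. Each term takes $O(d\log K)$ steps, and the maximum takes $d$ more.
\end{proof}

\begin{lemma}\label{lem:build}
Let $q\le q_0$, and let $g:[0,1]^d\to[1,n]$ have a chain of length $D$, where $n$ is an integer. Some network of depth $O(D+n)$ is uniformly within $2$ of $g$ under every $q$-mask.
\end{lemma}

The lemmas imply the theorem. Take $K=2^{\lfloor cL/d^2\rfloor}$, $n=\lfloor cL\rfloor+1$ and $g=1+(n-1)\tilde f$, and rescale the output. For small $c$ the depth is at most $L$, and the error is at most $2/(n-1)+\omega_f(1/K)$. If $K=1$, a constant network suffices.

\begin{proof}[Proof of Lemma \ref{lem:build}]
We describe neurons, and groups of neurons, by finitely many uniform random choices. The network contains one copy for \emph{each} outcome. It is therefore deterministic, and probabilities are fractions of copies. We analyze it for an arbitrary fixed input $x$ and $q$-mask. A neuron \emph{delivers} its activation times $N_\ell/|S_\ell|$ if it is kept, and $0$ otherwise. Put $k=\lfloor g(x)\rfloor$.

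An integer parameter $m$ tends to infinity, with $g,D,n,q$ fixed. All estimates are uniform in the input and mask. \emph{Negligible} means $O(m^{-a})$ for every fixed $a$. Set
$$\Lambda_1=m^3,\qquad B_t=\Lambda_t^{2^m},\qquad\Lambda_{t+1}=B_t^3.$$
Each use of $\xi_t$ denotes a fresh uniform choice from $\{\Lambda_t,\Lambda_t^2,\dots,B_t\}$.

Call $X\ge0$ \emph{spread} if $\sup_{a>0}\Pr(a\le X\le\Lambda_ka)$ is negligible. An atom at $0$ is allowed. Call $X$ \emph{live} if also $\Pr(X\ge1)\ge1/2$. Replacing $\Lambda_k$ by a fixed positive power does not change the definition. Nonnegative constant multiples of $\xi_t$ are spread for $t\ge k$. Union bounds give two further facts.
\begin{itemize}
\item[(a)] Suppose that, outside a negligible event, $Y$ is either $0$ or within a factor $\Lambda_k^2$ of one of at most $m^2$ uniformly spread variables. Then $Y$ is spread. No independence is needed, so pruning and renormalizing preserve this property.
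\item[(b)] Among $m^2$ independent copies of a spread variable, the largest is at least $\Lambda_k^3$ times each of the others, outside a negligible event.
\end{itemize}

\paragraph{Part 1: computing on encoded values.}
The network begins with rounds $p=0,\dots,D+n$. A round has $D_0\ge4$ layers and is divided into \emph{columns}, each with $w_0$ neurons per layer. The absolute constants $D_0,w_0$ are large enough for the circuits below, and unused neurons are zero. Set $q_0=10^{-3}/(w_0D_0)$. A column is \emph{damaged} if it loses a neuron. At most a fraction $10^{-3}$ of the columns in a round are damaged. The product of the renormalization factors in a round is at most $2$. Let $\Theta_p\ge1$ be the product of all these factors through round $p$.

Put $V_p=V_D$ for $p>D$. Define finite sets $\mathcal G_p\subset V_p$ backward, starting from $\mathcal G_{D+n}=\{0\}$. For each $r\in\{1,\dots,100\}^{\mathcal G_p}$, fix a representation \eqref{eq:chain} of
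$$F_r=\sum_{u\in\mathcal G_p}r_uu.$$
Let $\mathcal G_{p-1}$ consist of all the functions $u_1,u_2,u_3$ so used, together with $t-g$ if $p=D+t$ and $t\ge1$.

Each column of round $p$ has a uniform \emph{type} $r$. Its \emph{value} is the difference of the deliveries of two designated neurons in its last layer. It is \emph{correct} if this value is $\Theta_pF_r(x)$. We arrange that at most $1\%$ of the columns in each round are incorrect. In round $0$, a column computes $\sigma(\pm F_r(x))$ and copies these forward. We duplicate these columns equally until there are at least $1/q$. All later layers are at least this wide.

A \emph{query} for $u\in\mathcal G_{p-1}$ picks a uniform column of round $p-1$, of type $r$ say. It then picks a uniform column whose type is $r$ with $r_u$ increased by one, cyclically. It returns the second value minus the first. Both columns are uniformly distributed, and wraparound has probability $0.01$. So the query returns $\Theta_{p-1}u(x)$ with probability at least $0.97$.

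A column of round $p$ makes three independent queries for each of its $u_1,u_2,u_3$. It takes the three medians and evaluates \eqref{eq:chain}. This is a fixed ReLU circuit without biases, so renormalization only rescales its result. The fraction of incorrect columns is at most $3\cdot3(0.03)^2+0.001<0.01$, as required.

\paragraph{Part 2: storing $k$.}
For $1\le t\le n$, each column of round $D+t$ has three more neurons, in its first three layers. The first applies $\sigma$ to a query for $t-g$. The second computes $\sigma(1-a)$, where $a$ is the delivery of the first. The third computes $\sigma(4\bar a-1)$, where $\bar a$ is the mean delivery of the second neurons over all columns. Let $\lambda_t$ be the mean delivery of the third neurons.

At least $96\%$ of the columns are undamaged and have a successful query, and each second neuron delivers at most $2$. So $\bar a\le0.08$ if $g(x)\le t-1$, and $\bar a\ge0.96$ if $g(x)\ge t$. Therefore
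$$0\le\lambda_t\le14,\qquad\lambda_k\ge1,\qquad\lambda_t=0\ \text{ for }t\ge k+2.$$

Each of these columns also has a \emph{register}, a path with one neuron per layer. Its first neuron sums the final register deliveries of $m$ independent uniform columns of the previous round; this sum is $0$ for $t=1$. Each later neuron copies its predecessor, and the fourth also adds $\xi_t\lambda_t$. The final delivery is
$$Z_t=\alpha\sum_{i=1}^mZ_{t-1,i}+\alpha'\xi_t\lambda_t,\qquad\alpha,\alpha'\in\{0\}\cup[1,2].$$
The factors $\alpha,\alpha'$ depend on the column. Both are nonzero if it is undamaged, and $\alpha'=0$ implies $\alpha=0$.

By induction, $Z_t\le30B_t$. At $t=k$ the first term is thus at most $\Lambda_k\le\xi_k\lambda_k$. So $Z_k$ is either $0$ or in $[\xi_k\lambda_k,3\xi_k\lambda_k]$, and it is live. For $t>k$, fact (a) shows that $Z_t$ is spread. It is at least $1$ unless the column is damaged or all $m$ samples are below $1$. We conclude that
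\begin{equation}\label{eq:register}
Z_n\text{ is live},\qquad Z_n\le30(2m)^nB_{k+1}.
\end{equation}

\paragraph{Part 3: reading $k$.}
A neuron in a layer of type $T(b,\tau)$ samples $m^2$ neurons of the previous layer, independently and uniformly. From their deliveries $X_1,\dots,X_{m^2}$ it computes
$$H=\sigma\Big(b-\frac1m\sum_{i\le m}X_i+\tau\sum_{m<i\le m^2}X_i\Big).$$
The first such layer samples only the registers. For $t=1,\dots,n+1$, append the two layers
$$P_t=T(t-1,\,m^{-3}),\qquad R_t=T(t,\,B_t^{-2}\xi_t^{-1}).$$
The output is $n+1$ minus the mean delivery of $R_{n+1}$. Since $\tau\le m^{-3}$ throughout, all deliveries obey the upper bound in \eqref{eq:register} for large $m$. Write $X^*=\max_iX_i$. We follow the layers in order.

\emph{The layers up to $P_k$ have live deliveries.} In these layers $\Lambda_k^{-1}\le\tau\le1$. Suppose the $X_i$ are live. Outside a negligible event, $X^*\ge\Lambda_k^3$ and (b) holds. The bias and all other samples then contribute at most $X^*/(2\Lambda_k)$ in absolute value. If the maximum is among the first $m$ samples, then $H=0$. By symmetry this has probability at most $1/m$. Otherwise $X^*/(2\Lambda_k)\le H\le2X^*$. So the delivery is spread by (a), and it is at least $1$ with probability at least $1-q-o(1)$.

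\emph{The layer $R_k$ has a spread delivery.} Outside a negligible event, the mean of the first $m$ samples is at least $k$. Condition on such samples. Then $H=\sigma(\tau a-a')$ with $a,a'\ge0$. For $s>0$, the event $s\le H\le\Lambda_ks$ implies $s+a'\le\tau a\le\Lambda_k(s+a')$. At most two of the $2^m$ values of $\xi_k$ satisfy this.

\emph{In $P_{k+1}$ we have $H\ge k$ with probability $1-o(1)$.} Here $b=k$. By (b) and symmetry, with probability $1-o(1)$ either all samples vanish, or the maximum has index above $m$ and
$$m^{-3}X^*\ge X^*/\Lambda_k^3\ge\frac1m\sum_{i\le m}X_i.$$

\emph{In $R_{k+1}$ we have $H\le1+o(1)$ with probability $1-o(1)$.} Here $b=k+1$ and $\tau\le B_{k+1}^{-2}$. By the bound on deliveries, the term containing $\tau$ is always $o(1)$. Let $\theta$ be the renormalization factor of $P_{k+1}$. Each $X_i$ is at least $k\theta$ times the indicator that its neuron is kept and has activation at least $k$. This bounded variable has mean $k-o(1)$, because $\theta\Pr(\text{kept})=1$. Chebyshev's inequality gives the claim.

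\emph{The remaining layers preserve the answer.} Say that a layer \emph{lies in} $[a,a']$ if $H\le n+2$ always and $\E\operatorname{dist}(H,[a,a'])=o(1)$. Its mean delivery is the average of $H$ over the survivors, so it is within $o(1)$ of $[a,a']$. In the next layer, the term containing $\tau$ is $O(n/m)$. By Chebyshev's inequality, that layer lies in $[b-a',b-a]$, provided $b\ge a'$.

We have shown that $R_{k+1}$ lies in $[0,1]$. By induction, each later $P_t$ lies in $[k,k+1]$ and each later $R_t$ lies in $[t-k-1,t-k]$. The output is therefore within $o(1)$ of $[k,k+1]$, an interval that contains $g(x)$. Take $m$ large. The depth is $D_0(D+n+1)+2(n+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}
We choose survivors whose gradients become more nearly parallel at each layer. The following lemma keeps cancellation in the next layer from undoing this.

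\begin{lemma}\label{lem:subset}
There are an absolute $c>0$ and an absolute integer $C\ge1$ with the following property. Given numbers $s_i\in[-1,1]$, indexed by a finite nonempty set $G$, there is a random $S\subseteq G$ such that for every real vector $w$,
$$\Pr\Big(|S|\ge c|G|\ \text{ and }\ \Big|\sum_{i\in S}w_is_i\Big|\le C\Big|\sum_{i\in S}w_i\Big|\Big)\ge c.$$
\end{lemma}

\begin{proof}
Draw independent uniform signs $\varepsilon_0,\varepsilon_1,\dots$. Given the signs, include each $i$ independently with probability
$$\frac12+\frac18\sum_{k\ge0}2^{-k}\varepsilon_ks_i^k\in[1/4,3/4].$$
Let $Y=\sum_Sw_i$ and $Y'=\sum_Sw_is_i$. Put $\mu_k=\sum_Gw_is_i^k$ and $Q=\sum_k4^{-k}\mu_k^2+\sum_Gw_i^2$. The conditional mean of $Y$ is $\mu_0/2+\frac18\sum_k2^{-k}\varepsilon_k\mu_k$. Its conditional variance lies between $\frac3{16}\sum w_i^2$ and $\frac14\sum w_i^2$. So $\E Y^2=\Theta(Q)$. By \eqref{eq:moment} and Khintchine's inequality, $\E Y^4=O(Q^2)$. Replacing $w_i$ by $w_is_i$ replaces $\mu_k$ by $\mu_{k+1}$, so $\E (Y')^2=O(Q)$.

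The Paley--Zygmund and Markov inequalities now give $\Pr(|Y'|\le C|Y|)\ge2c'$ for absolute constants $C,c'$. Chebyshev's inequality gives $\Pr(|S|<|G|/8)\le16/|G|$. This proves the lemma if $|G|\ge16/c'$. For smaller $G$, take a singleton.
\end{proof}

By fixing the other coordinates we may assume $d=2$. Put the origin at the center of the square, and let $\alpha_\ell=2^{-\ell}/(100C)$. By pigeonholing directions and rotating, a constant fraction of the first-layer preactivations have gradient $v_i(1,s_i)$ with $|s_i|\le\alpha_1$. Here $v_i$ is any real number, possibly $0$.

Set $a_1=0.3$, $a_{\ell+1}=a_\ell-2C\alpha_\ell$ and $t_1=0$. We choose the mask and numbers $t_\ell$ one layer at a time, maintaining two properties.
\begin{itemize}
\item All preactivations of layer $\ell$ are affine on
$$\Omega_\ell=\{x:|x_2|\le1/4,\ |x_1+t_\ell x_2|\le a_\ell\}.$$
\item A set $G_\ell$, containing at least an absolute constant fraction of the layer, has gradients $v_i(1,s_i)$ with $|s_i-t_\ell|\le\alpha_\ell$.
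\end{itemize}
The region $\Omega_1$ lies in the disc of radius $1/2$, and hence in the square.

Let $\Omega'$ be $\Omega_\ell$ with $a_\ell$ replaced by $a_\ell-\alpha_\ell$. For $i\in G_\ell$, the forms $x_1+s_ix_2$ and $x_1+t_\ell x_2$ differ by at most $\alpha_\ell/4$ on $\Omega_\ell$. So if $z_i^\ell$ is negative somewhere in $\Omega'$, it is negative on one whole side $x_1+t_\ell x_2=\pm a_\ell$ of $\Omega_\ell$. Suppose at least a third of $G_\ell$ is negative on the same side. Keep just those neurons, and keep all later layers intact. The output is constant on that side, which has length at least $1/2$, and we are done.

Otherwise, a set $G$ containing at least a third of $G_\ell$ is nonnegative on $\Omega'$. Keeping any nonempty $S\subseteq G$ makes the next preactivations affine on $\Omega'$. Apply Lemma \ref{lem:subset} to the numbers $(s_i-t_\ell)/\alpha_\ell$, with $w_i=W_{ji}^{\ell+1}v_i$, and average over $j$. We obtain one set $S$, with $|S|\ge c|G|$, for which at least a fraction $c$ of the next gradients have the form $v(1,s)$ with $|s-t_\ell|\le C\alpha_\ell$. Set $S_\ell=S$.

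Split this range of $s$ into $2C$ intervals of radius $\alpha_{\ell+1}$, and let $t_{\ell+1}$ be the center of the most populated one. This defines $G_{\ell+1}$, with fraction at least $c/(2C)$. Since $|t_{\ell+1}-t_\ell|\le C\alpha_\ell$, we have $\Omega_{\ell+1}\subseteq\Omega'$. Both properties persist, and the surviving fraction in every layer is at least an absolute constant $1-q_1$.

If the process reaches the output, then $\widehat\Phi_S$ is affine on $\Omega_{L+1}$. We have $a_{L+1}\ge0.28$ and $|t_{L+1}|\le0.01$, so this region contains the disc of radius $1/4$. An affine function is constant on some diameter of that disc. The last assertion of the theorem follows because the segments of length $1/2$ in the cube form a compact family. \qed

\end{document}
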